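# On the singular points of naive Bayes models with many classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the singular points of a naive Bayes model with $k$ classes and at least $2\lceil\log_2k\rceil+2$ features. The model is a smooth manifold at a distribution exactly when that distribution is identifiable and the Jacobian matrix has full rank at its parameters. Every failure is caused by some $s$ classes that differ in at most $2s-2$ features. For three classes this gives the singular set explicitly. With more than $16\log_2k+20$ features, all having the same number of values, the model is a topological manifold exactly where all nearby distributions are identifiable. For priors comparable to the volume element of the model, BIC remains valid at every nonsingular distribution of a model with fewer classes.

## 1 Introduction

A naive Bayes model, or latent class model, describes discrete features that are independent given a hidden class. It is the basic example of a DAG model with a hidden variable. The classical justification of the Bayesian Information Criterion (BIC) assumes that a model is a smooth manifold near the true distribution (Schwarz, 1978; Haughton, 1988). To use it for choosing the number of classes, one needs to know where this assumption holds.

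Geiger, Heckerman, King and Meek (1999) exhibited one singular point in every naive Bayes model with enough features. They left three questions. Which points are singular? At which of them does the model fail to be a topological manifold? Is BIC valid there? They answered the first two for two classes and binary features. In that case the singular points are those whose classes differ in at most two features, and all other points have exactly two sources.

Here we study these questions for any number $k$ of classes, with a number of features that need only be logarithmic in $k$. Call a distribution *regular* if its parameters are unique up to relabeling and the Jacobian matrix has full rank there. With at least $2\lceil\log_2k\rceil+2$ features, the nonsingular points are exactly the regular ones (Theorem 2). The same holds in any discrete DAG model in which each hidden variable has that many features of its own (Theorem 3).

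For naive Bayes models we then reduce regularity to models with at most $2k-2$ features (Theorem 5), and solve the resulting problem for $k\le3$ (Corollary 6). Under a larger logarithmic bound, we characterize the points at which the model is a topological manifold (Theorem 10) and find the dimension of the singular set for binary features (Theorem 11). Finally, under Haughton's assumption on the prior, we prove that BIC is valid at the singular points created by adding surplus classes to a regular distribution (Theorem 12).

The singular set for two classes was extended to arbitrary features, in its complex form, by Michałek, Oeding and Zwiernik (2015). Han (2018) treated symmetric tensors of border rank three. For more classes, most work concerns identifiability. Allman, Matias and Rhodes (2009) proved that almost every distribution is identifiable when there are $2\lceil\log_2k\rceil+1$ features. Lovitz and Petrov (2023) gave a sufficient condition at a given point, and our Lemma 4 extends their splitting theorem from points to tangent vectors. Ballico, Bernardi and Santarsiero (2021, 2023) classified the failures of identifiability and of full rank for three complex classes. Chiantini, Ottaviani and Vannieuwenhoven (2014) used smoothness of the complex model as a hypothesis in a test of identifiability. Theorems 2 and 10 can be read as real counterparts of Zariski's main theorem.

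For priors placed on the network parameters, BIC can fail at singular points (Rusakov and Geiger, 2005; Drton and Plummer, 2017). Watanabe (2001) observed, for neural networks, that Jeffreys' prior can restore it. Theorem 12 is a result of that kind.

## 2 Background

We first recall some facts from real algebraic geometry and topology, and then define the models.

### 2.1 Manifolds and semialgebraic sets

A subset $M$ of a Euclidean space is a *smooth manifold at* $p$ if a neighborhood of $p$ in $M$ is a $C^\infty$ submanifold. Otherwise $p$ is *singular*. The set is a *topological manifold at* $p$ if a neighborhood of $p$ is homeomorphic to a Euclidean space.

We use the basic theory of dimension, stratification and triangulation of semialgebraic sets (Bochnak, Coste and Roy, 1998), and the following facts. Homology has coefficients in $\mathbb Z/2$.

- **(F1)** A semialgebraic $C^\infty$ function on an open set is real analytic (Bochnak et al., Proposition 8.1.8).
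- **(F2)** In a real algebraic set, the link of every point has even Euler characteristic (Sullivan, 1971). Suppose a compact polyhedron $F$ of dimension $f>0$ is locally homeomorphic to real algebraic sets. Then each $(f-1)$-simplex lies in an even number of $f$-simplices, so $H_f(F)\ne0$.
- **(F3)** Let $C$ be a closed subset of a topological $d$-manifold $W$, locally homeomorphic to polyhedra of dimension at most $e$. Then $H_j(W,W\setminus C)\cong H_c^{d-j}(C)$, which is zero for $j<d-e$ (Dold, 1972, Chapter VIII).
- **(F4)** For a semialgebraic set of dimension $d$, the $d$-dimensional volume inside any ball of radius $r$ is at most a constant times $r^d$ (Yomdin and Comte, 2004, Chapter 5).

### 2.2 Naive Bayes models

There are $k\ge2$ classes and $n$ features, and feature $i$ has $k_i\ge2$ values. A parameter point $\theta$ consists of weights $t_c$ and vectors $a_{ic}\in\mathbb R^{k_i}$. The weights sum to one, as do the entries of each $a_{ic}$. Put

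$$x_c=a_{1c}\otimes\cdots\otimes a_{nc},\qquad g(\theta)=\sum_{c=1}^kt_cx_c .$$

We also call the product distribution $x_c$ a class. Its marginal on a set $I$ of features is $x_c^I$. Complex parameter points are defined by the same equations. Throughout,

$$D=\sum_i(k_i-1),\qquad d=k(D+1)-1,\qquad m=2\lceil\log_2k\rceil+1 .$$

The parameter points with positive entries form an open polytope $A$ of dimension $d$. The model is $M=g(A)$, and its closure is $\overline M=g(\overline A)$. A *source* of $p$ is a point of $\overline A$ that is mapped to $p$. Thus a source may contain zeros, in which case it is a *boundary source*.

A point $p\in M$ is *identifiable* if any two of its sources differ by a relabeling of the classes. It is *regular* if, in addition, the Jacobian matrix of $g$ has rank $d$ at these sources. The rank condition says that the Fisher information is nonsingular.

For a product distribution $x$, let $x[i,\beta]$ be the tensor obtained by replacing its $i$th factor by $\beta$. Let $T(x)$ be the span of all these tensors. Each element of $T(x)$ is uniquely of the form

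$$\tau x+\sum_i x[i,\beta_i],\qquad\text{with the entries of each }\beta_i\text{ summing to zero.}\tag{1}$$

Hence $\dim T(x)=D+1$. When no weight is zero, the Jacobian matrix has rank $d$ if and only if the spaces $T(x_1),\dots,T(x_k)$ are linearly independent.

## 3 The nonsingular points are the regular points

We start by inverting $g$ outside a set of high codimension. The eigenvector method in the proof goes back to Anderson (1954).

**Lemma 1** *Let $n\ge m$. There is a complex algebraic set $Z$ of parameter points, of codimension at least $n-m+1$ and defined by conditions on the $a_{ic}$ alone, with the following property. If $\theta\notin Z$ has nonzero weights, there is a holomorphic map $\psi$ on a complex neighborhood $B$ of $g(\theta)$ such that $\psi(g(\theta))=\theta$, and $\psi(g(\theta'))$ is a relabeling of $\theta'$ whenever $g(\theta')\in B$. Moreover, the Jacobian matrix has rank $d$ at $\theta$.*

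**Proof:** Split a set $I$ of $m$ features into two sets $I_1,I_2$ of size $\lceil\log_2k\rceil$ and one more feature $j$. Choose $k$ joint values of the features in $I_1$. Let $U$ be the $k\times k$ matrix whose column $c$ lists their probabilities under $x_c$. Define $V$ from $I_2$ in the same way, and let $u_c$ be the first entry of $a_{jc}$. The polynomial

$$h_I=\det U\,\det V\prod_{c<c'}(u_c-u_{c'})$$

is nonzero, because point masses make $U$ and $V$ identity matrices. Let $Z$ be the common zero set of all the $h_I$.

On an irreducible variety of codimension $r$, all but $r$ of the free coordinates can be chosen algebraically independent. If $r\le n-m$, these include all coordinates of some $m$ features, so some $h_I$ does not vanish identically. This proves the bound on the codimension.

Suppose $h_I(\theta)\ne0$. The matrices

$$P_0=U\operatorname{diag}(t_c)V^T,\qquad P_1=U\operatorname{diag}(t_cu_c)V^T$$

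are linear functions of $p=g(\theta)$. The matrix $P_1P_0^{-1}$ has the distinct eigenvalues $u_c$, and its left eigenvectors are multiples of the rows of $U^{-1}$. Contracting $p$ with the $c$th eigenvector over the features in $I_1$ gives a nonzero multiple of $\bigotimes_{i\notin I_1}a_{ic}$. Normalizing and marginalizing yields these $a_{ic}$. The transposed matrices yield $a_{ic}$ for $i\notin I_2$, the classes being matched by their eigenvalues. Finally, $\operatorname{diag}(t_c)=U^{-1}P_0V^{-T}$.

These steps define a holomorphic map $\psi$ near $p$. Invertibility of $P_0$ and distinctness of the eigenvalues are open conditions on $p$. They force every preimage to have nonzero weights and $h_I\ne0$, so the same steps recover every preimage up to relabeling. Since the classes of $\theta$ are distinct, $\psi\circ g$ is the identity near $\theta$. This gives the rank. □

**Theorem 2** *Let $n\ge2\lceil\log_2k\rceil+2$ and $p\in M$.*

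*(a) $M$ is locally compact at $p$ if and only if $p$ has no boundary source.*

*(b) $M$ is a smooth manifold at $p$ if and only if $p$ is regular.*

**Proof:** The set $Z$ has codimension at least two.

(a) If $p$ lies outside the compact set $g(\partial A)$, then $M=\overline M$ near $p$, so $M$ is locally compact there.

Suppose $p$ has a boundary source. If one of its weights $t_c$ is zero, we can put a zero into $a_{1c}$ without changing $p$. So $p$ has a source on a facet of $\overline A$ on which an entry of some $a_{ic}$ vanishes. The points outside $Z$ with positive weights are dense in this facet. By Lemma 1 their images have only boundary sources. Thus $p$ is a limit of points of $\overline M\setminus M$. A compact neighborhood of $p$ in $M$ would contain all points of $\overline M$ near $p$, so none exists.

(b) Let $p$ be regular, and let $O$ be a neighborhood of a source on which $g$ is an embedding. By compactness of $\overline A$, all sources of points near $p$ lie in relabelings of $O$. Hence $M=g(O)$ near $p$.

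Conversely, let $M$ be a smooth manifold at $p$. By (a), all sources of $p$ lie in $A$. The dimension of the manifold is $d$, because regular points are dense in $M$ by Lemma 1. By (F1), in suitable linear coordinates $M$ is locally the graph of an analytic map $\varphi$ on an open subset of $\mathbb R^d$. Near a source $\theta$ we can therefore write

$$g=(g_1,\varphi\circ g_1),$$

where $g_1$ is a polynomial map into $\mathbb R^d$.

This identity persists in a complex neighborhood of $\theta$. There the Jacobian matrices of $g$ and $g_1$ have the same rank. By Lemma 1, the zeros of the Jacobian determinant of $g_1$ in that neighborhood lie in $Z$. The zero set of a holomorphic function cannot have codimension two or more unless it is empty. So $g$ has rank $d$ at $\theta$, and maps each neighborhood of $\theta$ onto a neighborhood of $p$ in $M$.

Suppose $\theta'$ is another source and is not a relabeling of $\theta$. The same conclusion holds at $\theta'$. Then every point sufficiently near $\theta$ has the same image as a point near $\theta'$. For points outside $Z$, this contradicts Lemma 1. □

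A logarithmic number of features is necessary. With binary features and $k\ge2^n$, every positive distribution is a mixture of slightly perturbed point masses. Then $M$ is the open simplex, so no point is singular, yet no point is regular.

The argument extends to a wider class of models. In a DAG, call an observed variable a *feature of* a hidden variable $H$ if it has no children and $H$ is its only parent. Sources and regularity are defined as before, allowing the values of each hidden variable to be relabeled.

**Theorem 3** *Both parts of Theorem 2 hold for every discrete DAG model in which each hidden variable $H$, with $k_H$ values, has at least $2\lceil\log_2k_H\rceil+2$ features. The rest of the DAG is arbitrary.*

**Proof:** The marginal on the features of $H$ is a naive Bayes distribution whose weights $t^H_c$ are the marginal probabilities of $H$. Let $Z$ be the union of the corresponding sets from Lemma 1. It has codimension at least two.

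Suppose $\theta\notin Z$ and no $t_c^H$ vanishes. Lemma 1 recovers the tables of all features, up to relabeling and locally holomorphically. Applying the matrix $U^{-1}$ of each hidden variable then recovers the joint distribution of all variables, hidden ones included. Near $A$, the remaining tables are holomorphic functions of that distribution. Thus $g(A\setminus Z)$ consists of regular points, and the rank is full at complex points near $A$ and outside $Z$. Together with (a), this is all that the proof of (b) used.

For (a), take a boundary source. If some $t_c^H$ is zero, put a zero into the table of a feature of $H$ given $H=c$. In either case the source is now a limit of boundary points outside $Z$ with all $t_c^H>0$. At such a point the recovered joint distribution has a zero entry, so its image is not in $M$. □

## 4 Computation of the singular set

Theorem 2 leaves the task of recognizing regular points. We show that this task involves only a bounded number of features at a time.

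A *relation* is a finite nonempty family of product distributions $x_j$, not necessarily distinct, with nonzero vectors $v_j\in T(x_j)$ such that $\sum_jv_j=0$. It is *indecomposable* if no nonempty proper subfamily sums to zero. Its *length* counts $j$ once if $v_j$ is a multiple of $x_j$, and twice otherwise. For a family of product distributions, let $\rho(I)$ be the dimension of the span of the marginals $x_j^I$.

When every $v_j$ is a multiple of $x_j$, the next lemma follows from Lovitz and Petrov (2023). The proof adapts the transform used in linear versions of Kneser's theorem (Hou, Leung and Xiang, 2002; Mirandola and Zémor, 2015).

**Lemma 4** *For an indecomposable relation of length $\ell$ and any partition $I_1,\dots,I_q$ of the features,*

$$\sum_{h=1}^q(\rho(I_h)-1)\le\ell-2 .$$

**Proof:** Let $R_j=\mathbb R$ if $j$ is counted once, and $R_j=\mathbb R[\varepsilon]/(\varepsilon^2)$ otherwise. The algebra $R=\prod_jR_j$ has dimension $\ell$. Its idempotents are the indicators of subfamilies. For a subspace $V$ of $R$, let $\bar V$ be its image on setting $\varepsilon=0$. Products of subspaces mean spans of products. Say that $V$ *splits* if $eV\subseteq V$ for an idempotent $e\ne0,1$.

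We claim that if $U$ and $V$ contain units and $UV$ does not split, then

$$\dim UV\ge\dim U+\dim\bar V-1.\tag{2}$$

Suppose (2) fails, and fix a unit $v\in V$. Put $U_0=vU$. Choose $V_0\subseteq v^{-1}V$ of dimension $\dim\bar V$ that contains $1$ and on which setting $\varepsilon=0$ is injective. As long as some unit $u\in U_0$ has $uV_0\not\subseteq U_0$, make the replacement

$$(U_0,V_0)\ \longleftarrow\ (U_0+uV_0,\ V_0\cap u^{-1}U_0).$$

This preserves the sum of the dimensions and the condition $1\in V_0$. It does not enlarge $U_0V_0$, and it shrinks $V_0$, so the process stops.

A subspace containing a unit is spanned by its units. At the end, therefore,

$$U_0V_0\subseteq U_0,\qquad vU\subseteq U_0\subseteq UV.$$

Since (2) fails, $\dim V_0\ge2$. So $V_0$ contains an element $w$ that is nonconstant in $j$ when $\varepsilon=0$. By Hermite interpolation, some polynomial in $w$ is an idempotent $e\ne0,1$. It follows that $evU\subseteq UV$.

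Thus every unit of $V$ lies in one of the finitely many subspaces $\{v\in V:evU\subseteq UV\}$ with $e\ne0,1$. The units are dense in $V$, so one of these subspaces is $V$. Then $UV$ splits, a contradiction. This proves (2).

Now write $v_j=\tau_j\big(\bigotimes_i(a_{ij}+\varepsilon\beta_{ij})\big)$. If $j$ is counted twice, $\tau_j$ takes the coefficient of $\varepsilon$. Otherwise $\beta_{ij}=0$ and $\tau_j$ is multiplication by a nonzero scalar. As $j$ varies, each entry of $\bigotimes_{i\in I_h}(a_{ij}+\varepsilon\beta_{ij})$ defines an element of $R$. Let $V_h$ be the span of these elements. Their sum is a unit, and $\dim\bar V_h=\rho(I_h)$.

The relation says that the nonzero functional $\sum_j\tau_j$ vanishes on $P=V_1\cdots V_q$. Hence $\dim P\le\ell-1$. If $P$ split, a proper subfamily would sum to zero. So neither $P$ nor any partial product $V_1\cdots V_h$ splits. Applying (2) repeatedly, starting from $U=\mathbb R\cdot1$, gives $\dim P\ge1+\sum_h(\rho(I_h)-1)$. □

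Fix $\theta\in A$. For a set $S$ of classes, put

$$\delta(S)=\sum_{i=1}^n\big(\dim\operatorname{span}\{a_{ic}:c\in S\}-1\big).$$

At most $\delta(S)$ features vary among the classes of $S$, with equality for binary features. Let $p_S$ be the mixture of these classes with their weights renormalized. The *core* of $S$ is the marginal of $p_S$ on the features that vary. Both are regarded as points of models with $|S|$ classes. A core with no features and at least two classes is irregular.

**Theorem 5** *For any $n$ and any $\theta\in A$, the point $g(\theta)$ is irregular if and only if some set $S$ of $s\ge2$ classes has $\delta(S)\le2s-2$ and an irregular core. In that case $S$ can be chosen so that its classes satisfy*

$$\sum_h(\rho(I_h)-1)\le2s-2\quad\text{for every partition of the features.}\tag{3}$$

**Proof:** We first show that $p_S$ is regular if and only if its core is. Write $x_c=x'_c\otimes w$ for $c\in S$, where $w$ collects the features that do not vary. Then

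$$T(x_c)=\big(T(x_c')\otimes w\big)\oplus\big(x_c'\otimes T^0(w)\big),$$

where $T^0(w)$ consists of the elements of $T(w)$ with sum zero. Since $x_c'\in T(x_c')$, the spaces $T(x_c)$ are independent exactly when the $T(x'_c)$ are.

Suppose they are independent. A second source of the core extends to a second source of $p_S$. If the core is identifiable, every source of $p_S$ has, after relabeling, the same weights and classes of the form $x_c'\otimes w_c$. Independence of the $x_c'$ then forces $w_c=w$. This proves the equivalence.

If $p_S$ is irregular, so is $g(\theta)$: a dependence among tangent spaces persists, and a second source of $p_S$ can be substituted into $\theta$.

Conversely, let $g(\theta)$ be irregular. If the $T(x_c)$ are dependent, choose an indecomposable relation among them and let $S$ be its set of classes. Then $s\ge2$, the length is at most $2s$, and $p_S$ is irregular.

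Otherwise there is a source $\theta'$ that is not a relabeling of $\theta$. Drop its zero weights and divide the relation $g(\theta)-g(\theta')=0$, with one term for each class, into indecomposable blocks. Each block has $s\ge1$ terms from $\theta$ and $s'\ge1$ terms from $\theta'$, and $\sum s'\le\sum s$. If every block had $s=1$, then $\theta'$ would be a relabeling. Hence some block has $s\ge2$ and $s'\le s$. It has length at most $2s$. After padding with zero weights it gives another source of $p_S$, which is not a relabeling because the block is indecomposable.

In both cases Lemma 4 gives (3). The partition into single features gives $\delta(S)\le2s-2$. □

For fixed $k$ and a fixed bound on the $k_i$, the cores in Theorem 5 lie in finitely many models. The irregular sets of these models therefore determine the singular set for every $n\ge m+1$. For up to three classes no further computation is needed.

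**Corollary 6** *Let $n\ge2\lceil\log_2k\rceil+2$ and $\theta\in A$. If $\delta(S)\ge2|S|-1$ whenever $|S|\ge2$, then $g(\theta)$ is nonsingular. For $k\le3$ the converse holds.*

*In particular, with three classes and $n\ge6$ binary features, $g(\theta)$ is singular if and only if two classes differ in at most two features, or at most four features depend on the class.*

**Proof:** The first statement follows from Theorems 2 and 5. For the converse, let $s=|S|\in\{2,3\}$ and $\delta=\delta(S)\le2s-2$. Let $W_i$ be the span of the $a_{ic}$ with $c\in S$, and put $W=\bigotimes_iW_i$. Each $T(x_c)$, $c\in S$, meets $W$ in dimension $\delta+1$.

We have $\dim W<s(\delta+1)$ in all cases but one, and then the tangent spaces are dependent. The exception is $s=3$ with exactly four of the $W_i$ two-dimensional. Here the intersections are the tangent spaces of a model with three classes and four binary features. That model has 14 parameters and maximal rank 13 (Goodman, 1974; Catalisano, Geramita and Gimigliano, 2011). So they are dependent in this case too. □

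Thus for $k\le3$ full rank at one source already implies smoothness. This fails from five classes on. We need a lemma for adding classes.

**Lemma 7** *Let $n\ge m$ and let $x_1,\dots,x_j$ be any product distributions, $j<k$. For all product distributions $x$ outside a proper algebraic subset, $T(x)\cap\sum_{c\le j}T(x_c)=0$.*

**Proof:** For each set $I$ of $\lceil\log_2k\rceil$ features, choose a nonzero functional $f_I$ vanishing on $x_1^I,\dots,x_j^I$. Take $x$ with $f_I(x^I)\ne0$ for all $I$. For disjoint $I$ and $I'$, contraction with $f_I\otimes f_{I'}$ annihilates every $T(x_c)$. If it also annihilates the vector (1), then $\beta_i=0$ for $i\notin I\cup I'$. Since $n\ge m$, every feature lies outside some such pair. So a vector in the intersection is $\tau x$, and one more contraction gives $\tau=0$. □

Bocci and Chiantini (2013) showed that a generic complex mixture of five classes on five binary features has two decompositions. The following is an explicit positive version of their example.

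**Theorem 8** *With $k\ge5$ classes and $n\ge2\lceil\log_2k\rceil+2$ binary features, some point of $M$ has two sources in $A$ that are not relabelings of each other and at both of which the Jacobian matrix has rank $d$.*

**Proof:** On $\{0,1\}^5$ let $\sigma(w_1,\dots,w_5)=(1-w_5,w_1,\dots,w_4)$. The words $\sigma^j(00000)$ form a cycle of length ten in the cube. The uniform distribution $y_j$ on the $j$th edge of this cycle is a product distribution, and

$$y_0+y_2+y_4+y_6+y_8=y_1+y_3+y_5+y_7+y_9 .$$

Write $[w]$ for the point mass at $w$. A basis of $T(y_0)$ is

$$[00000],\quad[10000],\quad[01000]+[11000],\quad[10001]+[00001],\quad[00100]+[10100],\quad[10010]+[00010].$$

The first words of these six vectors lie in six different orbits of $\sigma^2$, each of size five. The second words lie in the first, second, fourth and third orbits, respectively. So the thirty translates under $\sigma^2$ form a triangular system. Hence the tangent spaces at the even $y_j$ are independent. Applying $\sigma$ gives the same for the odd ones.

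In each feature, apply the invertible linear map that sends the two point masses to $(2/3,1/3)$ and $(1/3,2/3)$. Append $n-5$ uniform features. Both steps preserve the identity and the independence. Finally add the same $k-5$ positive classes to both sides, using Lemma 7, and give every class weight $1/k$. □

## 5 Where the model is a topological manifold

A polynomial map can collapse a circle and still have a manifold as its image, as the blow-up of a point in the plane shows. To exclude this, we prove that pairs of distinct sources with the same image are rare. Let $b=\max_i(k_i-1)$.

**Lemma 9** *Let $r\ge2$. The $r$-tuples of product distributions that satisfy $\sum_h(\rho(I_h)-1)\le L$ for every partition of the features form a set of dimension at most*

$$D+L(D/4+b)+4(r-2)\,b\log_2r .$$

**Proof:** We first show, by induction on the number of features, that a semialgebraic set of product distributions spanning a space of dimension $\rho$ has dimension at most $b\log_2\rho$. This is clear with no features.

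Project to the first factor. After a finite partition, we may assume that all nonempty fibers have the same dimension. If the image is finite, apply induction to a fiber. Otherwise two different fibers span independent subspaces, so one of them spans a space of dimension at most $\rho/2$. The fibers then have dimension at most $b\log_2\rho-b$, and the image has dimension at most $b$.

Now divide the features greedily into four groups $I_h$, each with $D_h=\sum_{i\in I_h}(k_i-1)\le D/4+b$. Fix the ranks $\rho_h=\rho(I_h)$. In group $h$, a basis among the marginals has $\rho_hD_h$ parameters. Each other marginal lies in its span and contributes at most $b\log_2\rho_h$. The dimension is therefore at most

$$\sum_h\big(\rho_hD_h+(r-\rho_h)\,b\log_2\rho_h\big).$$

The logarithm vanishes when $\rho_h=1$, and the stated bound follows. □

**Theorem 10** *Suppose $D>b\,(16\log_2k+20)$; for features with equally many values this means $n>16\log_2k+20$. Let $p\in M$. Then $M$ is a topological manifold at $p$ if and only if all points of $M$ in some neighborhood of $p$ are identifiable. The same condition is necessary and sufficient for $\overline M$ to be a topological manifold at $p$.*

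**Proof:** Suppose first that $p$ has a boundary source. Then $p$ is not identifiable, and $M$ is not a manifold at $p$ by Theorem 2(a). The proof of that theorem gives points in the interior of a facet, outside $Z$, whose images approach $p$. At these images $\overline M$ is locally a half-space, by Lemma 1. So $\overline M$ is not a manifold at $p$ either.

We may thus choose a semialgebraic open neighborhood $B$ of $p$ in $\overline M$ that misses $g(\partial A)$. Then $B\subseteq M$. At every source of a point of $B$ the classes are linearly independent, since otherwise the weights could be moved until one vanished. So relabeling acts freely on these sources. The quotient $X$ is a $d$-manifold, which polynomial invariants realize as a semialgebraic set. The induced map $\pi:X\to B$ is proper and onto.

Let $Y\subseteq B$ be the set of points that are not identifiable. If $Y$ is empty, $\pi$ is a homeomorphism. This proves sufficiency. For necessity, assume that $B$ is a topological manifold and that $Y\ne\emptyset$. The dimension of $B$ is $d$, since regular points are dense.

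*Step 1: the pairs of distinct points of $X$ with the same image form a set of dimension less than $d$.* Lift such a pair to sources $\theta,\theta'$, and divide their difference into indecomposable blocks as in Theorem 5. Each block has equally many terms from both sources. Otherwise, exchanging its two sides would produce a source with fewer than $k$ positive weights.

There are finitely many patterns of blocks. The classes in a block with $s=1$ have $D$ parameters. By Lemmas 4 and 9, those in a block with $s\ge2$ terms on each side have at most

$$D+(s-1)\big(D/2+2b+8b\log_2(2k)\big)<sD$$

parameters. At least one block has $s\ge2$. The weights of $\theta$ add $k-1$ parameters, and those of $\theta'$ are then determined by linear independence. The total is less than $kD+k-1=d$.

*Step 2: a fiber carries a cycle.* Stratify $Y$ so that the dimension of the fibers of $\pi$ is constant on each stratum. Take a point $y$ in a stratum of the largest dimension $e$. Let $F=\pi^{-1}(y)$ and $f=\dim F$. Step 1 gives $e+2f<d$. Also $e\le d-2$, because $Y\subseteq g(A\cap Z)$. Together these give

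$$f<d-(e+f),\qquad f+1<d-e.\tag{4}$$

There is a nonzero class $\gamma\in\widetilde H_f(F)$. If $f=0$, this holds because $F$ is a finite set with at least two points. If $f>0$, the sources of $y$ form a compact open subset of a real algebraic set. The fiber $F$ is its quotient by a free action, so (F2) applies.

*Step 3: the cycle bounds.* Choose a neighborhood of $F$ in $X$ that retracts onto $F$. By properness, it contains $X'=\pi^{-1}(B')$ for a small open neighborhood $B'\cong\mathbb R^d$ of $y$. So $\gamma$ is nonzero in $\widetilde H_f(X')$. By the frontier condition, we can choose $B'$ so small that $Y'=Y\cap B'$ lies in the stratum of $y$ and is closed in $B'$. Then $E=\pi^{-1}(Y')$ is closed in $X'$ and has dimension $e+f$.

By (F3) and (4),

$$H_f(X',X'\setminus E)=0,\qquad\widetilde H_f(B'\setminus Y')\cong H_{f+1}(B',B'\setminus Y')=0 .$$

The first equation shows that $\gamma$ comes from $\widetilde H_f(X'\setminus E)$. But $\pi$ maps $X'\setminus E$ homeomorphically onto $B'\setminus Y'$, so this group is zero by the second equation. This contradiction completes the proof. □

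The same count shows that the singularity found for two classes is the typical one for every $k$.

**Theorem 11** *With $n>16\log_2k+20$ binary features, the singular set has dimension exactly $d-n$. Outside a subset of $M$ of dimension at most $d-2n+8$, a point $g(\theta)$, $\theta\in A$, is singular if and only if two classes of $\theta$ differ in at most two features.*

**Proof:** Points with such a pair are singular, by Theorem 2 and the proof of Corollary 6. Up to order, they have the form

$$\tau\,w\otimes a_3\otimes\cdots\otimes a_n+\sum_{c\ge3}t_cx_c ,$$

where $w$ is any positive $2\times2$ probability table. This family has $d-n$ parameters. The derivative of the first term is injective, and for generic $w$ its image lies in $T(x_1)+T(x_2)$. By Lemma 7 the family has dimension exactly $d-n$.

If $g(\theta)$ is singular and $\theta$ has no such pair, some $s\ge3$ classes satisfy (3). They vary in at most $2s-2$ features, a condition of codimension at least $(s-1)(n-2s+2)$. For $s-1\le n/4$ this is at least $2n-8$. For $s-1>n/4$, Lemma 9 gives codimension at least

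$$(s-1)(n/2-2-4\log_2k)\ge8(s-1)>2n .$$

Applying $g$ does not increase dimension. □

## 6 BIC with surplus classes

A positive mixture of fewer than $k$ classes lies in $M$, since a class can be duplicated. It also has a boundary source, so it is singular in the range of Theorem 2. These points cannot be ignored when the number of classes is being chosen.

Call a prior on $M$ *comparable to volume at* $p$ if, near $p$, it has a density with respect to $d$-dimensional volume that is bounded and bounded away from zero. On a smooth manifold this is Haughton's assumption.

**Theorem 12** *Let $n\ge2\lceil\log_2k\rceil+1$. Let $p$ be a mixture of $k_0\le k$ classes with positive parameters, at which the Jacobian matrix of the $k_0$-class model has full rank. Let the prior $\mu$ on $M$ be comparable to volume at $p$. For $N$ independent cases from $p$,*

$$\log P(Data\mid M)=\sup_{q\in M}\log P(Data\mid q)-\frac d2\log N+O_p(1).$$

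**Proof:** Write $p=g_0(\theta_0)$ in the $k_0$-class model. By Lemma 7, add positive classes $x_c$, $c>k_0$, so that all $k$ tangent spaces are independent. For $u$ near $0$, numbers $s_c$ near $1$ and product distributions $y_c$ near $x_c$, define

$$G_\varepsilon(u,s,y)=\frac1\varepsilon\Big[\Big(1-\varepsilon\sum_{c>k_0}s_c\Big)g_0(\theta_0+\varepsilon u)+\varepsilon\sum_{c>k_0}s_cy_c-p\Big].$$

This is a polynomial in all variables, including $\varepsilon$, and

$$G_0=g_0'(\theta_0)u+\sum_{c>k_0}s_c(y_c-p).$$

By independence of the tangent spaces, $G_0$ has rank $d$ at $(0,1,x)$. So for small $\varepsilon$, the image under $G_\varepsilon$ of a fixed small ball is bounded and has a $d$-dimensional coordinate projection containing a fixed ball.Since $p+\varepsilon G_\varepsilon$ takes values in $M$, the ball of radius $r$ about $p$ has prior mass at least $cr^d$ for small $r$. By (F4), every ball of radius $r$ with center near $p$ has prior mass at most $Cr^d$.

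Let $\hat p$ be the empirical distribution, so that $\|\hat p-p\|=O_p(N^{-1/2})$. We have

$$P(Data\mid M)=P(Data\mid\hat p)\int e^{-N\,\mathrm{KL}(\hat p\,\|\,q)}\,d\mu(q).$$

On the ball of radius $N^{-1/2}$ about $p$, the exponent is uniformly $O_p(1)$. So the integral is at least $e^{O_p(1)}N^{-d/2}$. Pinsker's inequality and the upper bound on balls show that it is at most $C'N^{-d/2}$ once $\hat p$ is near $p$. Finally, the supremum in the statement lies between the log-likelihoods at $p$ and at $\hat p$, which differ by $O_p(1)$. □

For $n\ge m+1$, Theorem 2 shows that the hypothesis on $p$ holds at every nonsingular point of every model with at most $k$ classes. This includes the uniform distribution, the singular point exhibited by Geiger et al. (1999).

## 7 Discussion

Geiger et al. (1999) named two obstacles to BIC: singular points, and the unboundedness of the prior induced from the network parameters. In the range of Theorem 2, the second occurs only where the first does. Near a nonsingular point, $g$ is a covering with $k!$ sheets, so a positive continuous density on the network parameters induces a prior comparable to volume. At the points covered by Theorem 12, any failure of BIC is due to the prior alone.

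Some questions remain. For $k\ge4$, Theorem 5 reduces the singular set to small models but does not list their irregular points. We have not decided whether a naive Bayes model can be a topological manifold at a singular point. In the range of Theorem 10, this would require a rank drop at a point whose whole neighborhood is identifiable. We also have not determined whether Theorem 12 holds without its rank assumption.

## Appendix

This appendix draws a consequence for the complex Zariski closure $\mathcal V$ of $M$. With binary features, $\mathcal V$ is an affine chart of the $k$th secant variety of $(\mathbb P^1)^n$. For $k=2$ this variety is normal and Cohen–Macaulay (Michałek et al., 2015). Oeding (2016) conjectured that all secant varieties of Segre products are arithmetically Cohen–Macaulay, which would make them Cohen–Macaulay at every point. The point of Theorem 8 disproves this.

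**Theorem 13** *For $k\ge5$ and $n\ge2\lceil\log_2k\rceil+2$, the $k$th secant variety of $(\mathbb P^1)^n$ is neither normal nor Cohen–Macaulay.*

**Proof:** We first note that $\mathcal V$ is smooth at $g(\theta)$ whenever $\theta\notin Z$ has nonzero weights. Near that point, $g\circ\psi$ is the identity on the complex image of $g$. This image is dense in $\mathcal V$ in the usual topology, so $g\circ\psi$ is the identity on $\mathcal V$ there. Thus $\mathcal V$ is locally the embedded image of a neighborhood of $\theta$.

Let $p$ be the point of Theorem 8. Neighborhoods of its two sources map onto smooth $d$-dimensional germs $\mathcal V_1,\mathcal V_2$ in $\mathcal V$. These are distinct by Lemma 1, and they are analytic components of $\mathcal V$ at $p$ because $\dim\mathcal V=d$. A normal variety has only one analytic component at each point, so $\mathcal V$ is not normal.

At a Cohen–Macaulay point the analytic components are connected through intersections of codimension one (Hartshorne, 1962). So if $p$ were such a point, $\mathcal V_1$ would meet another component in dimension $d-1$. All points of this intersection are singular points of $\mathcal V$. By the first paragraph, their preimages near the first source lie in $Z$. This is impossible, since $Z$ has dimension at most $d-2$. □
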